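# Cascades of False Selections in Forward Regression: The Critical Threshold and Exact Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward regression adds covariates while the best improvement in fit exceeds a threshold $t$. Kozbur (2017) bounded the size of the selected model when $\sqrt t$ exceeds the largest noise score $\lambda$ by the multiple $2/\varphi$, where $\varphi$ is a minimum sparse eigenvalue. This paper shows that the critical multiple is $\varphi^{-1/2}$. Below it, a bounded number of true covariates can set off an unbounded cascade of false selections. Above it, the worst-case number of selections per true covariate is governed by
$$\frac{2}{1-\sqrt{1-\varphi}}\times\frac1{1-\lambda^2/(\varphi t)}.$$
This constant is exact for every $\varphi\in(0,1)$ when $\lambda=0$. For $\varphi\le5/9$ it is exact for multiples between $\varphi^{-1/2}$ and $\varphi^{-1}$, and correct to within 4% for larger multiples. For Gaussian noise, the worst-case order is found for every threshold down to $2\sigma^2\log p/n$, where one true covariate can produce order $\log p/\log\log p$ false selections.

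**Keywords:** forward regression, false selections, sparse eigenvalues, threshold choice.

## 1. Introduction

Forward regression builds a linear model one covariate at a time and never revisits a choice. Its only tuning parameter is the improvement in fit $t$ that a covariate must deliver in order to enter. This paper studies how the size $\hat s$ of the selected model depends on $t$.

The starting point is Kozbur [7]; see also [8]. Let $s_0$ be the number of true covariates, $\varphi$ a lower bound on the sparse eigenvalues, and $\lambda$ the largest absolute empirical covariance between a covariate and the noise. Theorem 1 of [7] allows at most $(1+72\times1.783^2\varphi^{-5})s_0$ false selections when $\sqrt t\ge2\lambda/\varphi$. Its proof separates false selections driven by the signal from those driven by the noise, and bounds the second group in terms of the first. Kozbur points out that the Lasso needs no design-dependent multiple of $\lambda$. He explains the multiple by the possibility that residualizing on earlier selections inflates the noise scores.

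This raises a question. Do selections really breed further selections in this way, and at what rate? The answer resembles the total progeny of a branching process. Each true covariate can cause $L=2/(1-\sqrt{1-\varphi})$ selections. Each selection can then pay for $\mathscr R=\lambda^2/(\varphi t)$ further ones, although no covariate would pass the threshold on the noise alone. The total is $Ls_0/(1-\mathscr R)$ over the range stated in Theorem 2, and there is no bound once $\mathscr R>1$.

Several earlier papers count the steps a greedy method needs to compete with a model of size $s$. The bounds in [10, 11] grow with the logarithm of the required accuracy, while [3] bounds the fit after exactly $s$ steps. The closest result is Zhang's [14], for orthogonal matching pursuit. It takes $4s\varphi^{-1}\log(20\varphi_{\max}/\varphi)$ steps, where $\varphi_{\max}$ is a maximum sparse eigenvalue, and it leaves an additive noise term. Under a small two-sided isometry constant, $\lceil2.8s\rceil$ steps recover a noiseless signal [13]. Axiotis and Sviridenko [1] obtain a size linear in the condition number with an algorithm that also deletes covariates. On the necessity of linear growth, see [1, 5, 9]. The first factor above is the exact step count for forward regression at every $\varphi$, with no additive term and no upper eigenvalue.

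For Gaussian noise, the level $2\sigma^2\log p/n$ is the penalty of Foster and George [4]. Birgé and Massart [2] study the breakdown of exhaustive search under penalties that are too small. Su [12] studies how early sequential methods make their first false selection on random designs. Theorem 3 gives the worst-case model size of forward regression as its threshold decreases to the Foster–George level.

The upper bounds rest on a potential function which rises by a fixed amount at each false selection and can fall only by a bounded amount at each true one. The one-step inequality behind it is standard [10, 11, 14]. Its quadratic term on a shrinking set of coordinates is reminiscent of the regularizer in [1]. The lower bounds use a triangular design in which all remaining covariates are nearly tied, in the spirit of Kahan's example for column pivoting [6].

## 2. Framework

The data satisfy $y_i=x_i'\theta_0+\varepsilon_i$ for $i=1,\dots,n$, with $\theta_0\in\mathbb R^p$. The support of $\theta_0$ is $S_0$, of size $s_0$. Covariates in $S_0$ are *true* and the others are *false*.

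Equip $\mathbb R^n$ with the inner product $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$ and norm $\|\cdot\|$. From now on $x_j$ denotes the $j$th column of the design $X$. Columns are centered and have norm one. Their Gram matrix is $G$, and $\varphi_{\min}(k)$ is the smallest eigenvalue among principal submatrices of $G$ of order at most $k$. Put
$$\lambda=\max_j|\langle x_j,\varepsilon\rangle|,\qquad \ell(\theta)=\|y-X\theta\|^2,\qquad \ell(S)=\min_{\operatorname{supp}\theta\subseteq S}\ell(\theta).$$

Let $P_S$ project onto the span of the covariates in $S$, and let $Q_S=I-P_S$. At the model $S$, the *score* of covariate $j$ is $\langle x_j,Q_Sy\rangle$ and its *partial variance* is $\|Q_Sx_j\|^2$. Its *gain* is
$$\ell(S)-\ell(S\cup\{j\})=\frac{\langle x_j,Q_Sy\rangle^2}{\|Q_Sx_j\|^2},$$
with $0/0=0$. The *root gain* is the square root of the gain.

> **Algorithm 1: Forward Regression**
>
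> **Start** from $\hat S_0=\emptyset$.
>
> **Repeat:** form $\hat S_{k+1}$ by adding to $\hat S_k$ a covariate of largest gain. Call this gain $g_k$.
>
> **Return** the first $\hat S_k$ at which no gain exceeds $t>0$. Call it $\hat S$, with size $\hat s$ and least squares estimate $\hat\theta$.

The path $\hat S_0,\dots,\hat S_p$ is defined regardless of $t$. Partial variances are at most one, so
$$|\langle x_j,Q_{\hat S_k}y\rangle|\le\sqrt{g_k}\quad\text{for every }j.\tag{2.1}$$

## 3. Analysis of the Selected Model Size

For $\varphi\in(0,1)$, define
$$L=L(\varphi)=\frac2{1-\sqrt{1-\varphi}},\qquad \mathscr R=\frac{\lambda^2}{\varphi t}.$$

**Theorem 1.** *Consider any dataset.*

*(a) If $Ls\le k\le p$ and $\varphi_{\min}(k+s)\ge\varphi$, then $\ell(\hat S_k)\le\min_{|S|\le s}\ell(S)$.*

*(b) Every integer $m\le\hat s$ with $\varphi_{\min}(m+s_0)\ge\varphi$ satisfies*
$$(1-\mathscr R)\,m\le1+\max\{L,6\mathscr R\}\,s_0 .$$

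For $\mathscr R<1$, the maximum equals $L$ whenever $\varphi\le5/9$, since then $L\ge6$. It also equals $L$ whenever $\mathscr R\le1/3$. The threshold condition of [7] amounts to $\mathscr R\le\varphi/4$. Under that condition with $\varphi=1/2$, part (b) allows about $7.8s_0$ selections, against about $7300s_0$ in [7]. The proof of part (a) uses the selection rule only through (2.1), so it also covers orthogonal matching pursuit.

To describe sharpness, let
$$\mathscr C(\varphi,\rho)=\limsup_{s\to\infty}\ \frac1s\sup\hat s .$$
The supremum is over datasets of all dimensions, and thresholds, such that $s_0\le s$, $G\succeq\varphi I$ and $\lambda\le\rho\sqrt t$. Thus $1/\rho$ is the multiple by which $\sqrt t$ dominates $\lambda$.

**Theorem 2.** *(a) If $0\le\rho<\sqrt\varphi$, then*
$$(1-\delta^2)\frac{L}{1-\rho^2/\varphi}\le\mathscr C(\varphi,\rho)\le\frac{\max\{L,6\rho^2/\varphi\}}{1-\rho^2/\varphi},\qquad\text{where }\ \delta=\frac{\rho(\varphi-\rho)_+}{\varphi(1-\rho)}\le\frac1{L-1}.$$
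*In particular, $\mathscr C(\varphi,0)=L$ for every $\varphi\in(0,1)$, and*
$$\mathscr C(\varphi,\rho)=\frac{L}{1-\rho^2/\varphi}\qquad\text{for }\varphi\le5/9\text{ and }\varphi\le\rho<\sqrt\varphi .$$

*(b) If $\rho>\sqrt\varphi$, fix $s_0$ with $1+1/s_0<\rho^2/\varphi$. There are designs with $G\succeq\varphi I$ and parameters of sparsity $s_0$ with the following property. Under i.i.d. centered Gaussian disturbances and the threshold $\sqrt t=\lambda/\rho$, it holds that $\hat s\ge p^{1-\varphi/\rho^2-o(1)}$ with probability $1-o(1)$ as $p\to\infty$.*

Hence no fixed multiple of $\lambda$ tunes forward regression for all well-conditioned designs. The multiple must be at least $\varphi^{-1/2}$, and any larger one gives $\hat s=O(s_0)$. Note also that $L\to2$ as $\varphi\to1$. Without an upper eigenvalue bound, half of the selections can be false even when there is no noise and the smallest eigenvalue is nearly one.

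Theorem 2 leaves two gaps. When $0<\rho<\varphi$, the factor $1-\delta^2$ remains; it is at least $0.96$ for $\varphi\le5/9$. When $6\rho^2/\varphi>L$, which requires $\varphi>5/9$, the upper bound loses a factor of at most three.

When the disturbances are Gaussian with known variance, the threshold can be set without reference to $\lambda$. The cascade then appears at a different boundary.

**Condition 1** [*Gaussian Disturbances*]. The design is fixed, $s_0\ge1$, $p\to\infty$, and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$. The threshold is $t=\sigma^2\tau^2/n$ with $\tau^2\ge2\log p$.

**Theorem 3.** *Assume Condition 1, fix $\varphi\in(0,1)$, and put $M=\tau^2-2\log p+2\log(s_0\tau)$.*

*(a) If $\varphi_{\min}(\lceil Ls_0\rceil+s_0)\ge\varphi$, then with probability $1-o(1)$,*
$$\hat s\le(1+o(1))\lceil Ls_0\rceil\,\tau^2/M .$$

*(b) If $M=o(\tau^2)$ and $n\ge p+2$, there are designs with $G\succeq\varphi I$ and parameters of sparsity $s_0$ such that, with probability $1-o(1)$,*
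$$|\hat S\setminus S_0|\ge\frac{1-\varphi}{48}\,\frac{s_0\tau^2}{M}\qquad\text{and}\qquad\|X(\hat\theta-\theta_0)\|^2\ge(1-o(1))\,\hat st .$$

When $M$ is comparable to $\tau^2$, the order in (a) is $s_0$, which strong signals attain trivially. So $s_0\tau^2/M$ is the worst-case order throughout. For $\tau^2=2c\log p$ with $c>1$, the bound is $\lceil Ls_0\rceil c/(c-1)$ to first order. For $c=1$ and $s_0=1$, the worst-case size is of order $\log p/\log\log p$. Both the size and the prediction rate in Theorem 2 of [7] are therefore lost at this threshold.

## 4. Proof of Theorem 1

Step 1 defines the potential, and Step 2 shows what a greedy step does to it. Step 3 sums along the path and proves (a). Step 4 accounts for the noise and proves (b).

### Step 1

Let $w=1/(L-1)\in(0,1)$, so that $\varphi=4w/(1+w)^2$. Put
$$K=w^{-2}-1,\qquad c=(1+w)^2/4=w/\varphi .$$
Fix a vector $\theta$ with support $S$, and an index $N$ with $\ell(\hat S_N)>\ell(\theta)$. Suppose that the Gram matrix of $J=S\cup\hat S_N$ has smallest eigenvalue at least $\varphi$. All coefficient vectors in Steps 1–3 are supported on $J$.

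For $k\le N$, let $U_k=J\setminus\hat S_k$ and define
$$E_k(\beta)=\ell(\hat S_k)-\ell(\beta)-K\|X(\beta-\theta)\|^2+\varphi\sum_{j\in U_k}\big[\beta_j^2+K(\beta_j-\theta_j)^2\big],$$
$$\Psi_k=\inf\big\{\|\beta_{U_k}\|_1^2/E_k(\beta):E_k(\beta)>0\big\}\in[0,\infty].$$

For fixed $k$, write $U=U_k$, $P=P_{\hat S_k}$, $Q=I-P$ and $r=Qy$. Put $\pi=\|P(y-X\theta)\|^2$. The quadratic form
$$D(\beta)=\|QX\beta\|^2-\varphi\|\beta_U\|_2^2$$
is nonnegative, because $QX\beta=X\tilde\beta$ for some $\tilde\beta$ that agrees with $\beta$ on $U$. Denote its bilinear form by $D(\cdot,\cdot)$.

Let $\bar E_k(\beta)$ be the maximum of $E_k$ over the coordinates in $\hat S_k$. As these coordinates vary, $v=PX(\beta-\theta)$ runs through the range of $P$. The minimum of $\|P(y-X\theta)-v\|^2+K\|v\|^2$ is $K\pi/(1+K)=(1-w^2)\pi$. Therefore
$$\bar E_k(\beta)=2\langle r,X\beta\rangle-D(\beta)-KD(\beta-\theta)-(1-w^2)\pi .\tag{4.1}$$
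Replacing $E_k$ by $\bar E_k$ does not change $\Psi_k$.

### Step 2

This step shows that, for $k<N$,
$$E_k(\beta)>g_k\quad\Longrightarrow\quad\frac{\|\beta_U\|_1^2}{E_k(\beta)-g_k}\ge\Psi_k+c.\tag{4.2}$$
It suffices to treat $\bar E_k$ in place of $E_k$. By (4.1), $\bar E_k(\beta)=-q+2l(\beta)-w^{-2}D(\beta)$, where
$$q=KD(\theta)+(1-w^2)\pi\ge0,\qquad l(\beta)=\langle r,X\beta\rangle+KD(\beta,\theta).$$
Since $\bar E_k(\beta)>0$, also $l(\beta)>0$.

Suppose first that $q=0$. Testing small positive multiples of $\beta$ shows that $\Psi_k=0$. By (4.1) and (2.1),
$$\bar E_k(\beta)-g_k\le2\sqrt{g_k}\|\beta_U\|_1-g_k\le\|\beta_U\|_1^2 .$$
As $c\le1$, (4.2) follows.

Now suppose that $q>0$. Write $\beta=x\gamma$ with $x=l(\beta)/q$, so that $l(\gamma)=q$. Put $e=\bar E_k(\gamma)=q-w^{-2}D(\gamma)\le q$. Then $\bar E_k(\beta)=x^2e-(1-x)^2q$. Hence $e>0$ and
$$\bar E_k(\beta)\le(2x-1)e .$$
Using $q\ge KD(\theta)$ and $K=(1-w)(1+w)/w^2$,
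$$\begin{aligned}2\langle r,X\gamma\rangle-(1+w)e&=(1-w)q-2KD(\gamma,\theta)+\frac{1+w}{w^2}D(\gamma)\\&\ge\frac{1+w}{w^2}\,D\big(\gamma-(1-w)\theta\big)\ge0 .\end{aligned}$$
Together with (2.1), this gives $g_k\|\gamma_U\|_1^2\ge ce^2$. Let $\psi=\|\gamma_U\|_1^2/e$. Then $\psi>0$, $\psi\ge\Psi_k$ and $g_k\ge ce/\psi$. Consequently
$$\bar E_k(\beta)-g_k\le e\Big(2x-1-\frac c\psi\Big)\le\frac{ex^2}{1+c/\psi}=\frac{\|\beta_U\|_1^2}{\psi+c},$$
which proves (4.2).

### Step 3

Let $j$ be the covariate added to $\hat S_k$. Set $\omega_k=1$ if $j\in S$, and $\omega_k=w^2$ otherwise. If $E_{k+1}(\beta)>0$, then
$$E_k(\beta)-g_k=E_{k+1}(\beta)+\varphi\big[\beta_j^2+K(\beta_j-\theta_j)^2\big]\ge E_{k+1}(\beta)+\varphi\beta_j^2/\omega_k .$$
By (4.2) and the Cauchy–Schwarz inequality,
$$\Psi_k+c\le\frac{(\|\beta_{U_{k+1}}\|_1+|\beta_j|)^2}{E_{k+1}(\beta)+\varphi\beta_j^2/\omega_k}\le\frac{\|\beta_{U_{k+1}}\|_1^2}{E_{k+1}(\beta)}+\frac{\omega_k}\varphi .$$
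Thus $\varphi\Psi_k+w\le\varphi\Psi_{k+1}+\omega_k$. Let $s_1=|S\cap\hat S_N|$. Summing over $k<N$ and using $\Psi_0\ge0$ gives
$$w(1-w)N\le(1-w^2)s_1+\varphi\Psi_N .$$

To bound $\Psi_N$, apply (4.1) with $k=N$ and use $\ell(\theta)=\|r-QX\theta\|^2+\pi$:
$$\begin{aligned}\bar E_N\big((1-w^2)\theta\big)&=(1-w^2)\big[2\langle r,X\theta\rangle-D(\theta)-\pi\big]\\&=(1-w^2)\big[\ell(\hat S_N)-\ell(\theta)+\varphi\|\theta_{U_N}\|_2^2\big]>0.\end{aligned}$$
Since $(1+w)/w=L$, it follows that
$$N\le L\left(|S\cap\hat S_N|+\frac{\varphi\|\theta_{S\setminus\hat S_N}\|_1^2}{\ell(\hat S_N)-\ell(\theta)+\varphi\|\theta_{S\setminus\hat S_N}\|_2^2}\right).\tag{4.3}$$
Because $\ell(\hat S_N)>\ell(\theta)$, the set $S\setminus\hat S_N$ is nonempty and the fraction is strictly smaller than its size. So $N<L|S|$, which proves (a).

### Step 4

Take $\theta=\theta_0$. Put $\nu=\lambda^2/\varphi=\mathscr Rt$ and $T=S_0\setminus\hat S_m$. For $j\in T$, let
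$$a_j=\frac{\varphi\theta_j^2}{\varphi\theta_j^2+\nu}\in(0,1].$$
Let $k$ be the first index with $\ell(\hat S_k)-\ell(\theta)\le\nu|T|$, or $k=m$ if no earlier index qualifies. Then
$$k\le1+L(s_0-|T|)+L\sum_{j\in T}a_j .\tag{4.4}$$
This is trivial if $k=0$. Otherwise apply (4.3) with $N=k-1$, and use the Cauchy–Schwarz inequality with weights $\varphi\theta_j^2+\nu1\{j\in T\}$. If $k=m$, then (4.4) already proves (b).

Suppose that $k<m$. Let $h$ be the least squares estimate on $\hat S_m$ minus $\theta$. Then
$$\ell(\theta)-\ell(\hat S_m)=2\langle\varepsilon,Xh\rangle-\|Xh\|^2\le\sum_{j\in\hat S_m\cup T}\big(2\lambda|h_j|-\varphi h_j^2\big).$$
Each summand is at most $\nu$, and $h_j=-\theta_j$ on $T$. The first $m$ gains exceed $t$, so
$$(m-k)t\le\ell(\hat S_k)-\ell(\hat S_m)\le m\nu+\sum_{j\in T}\big(\nu+2\lambda|\theta_j|-\varphi\theta_j^2\big).\tag{4.5}$$
The $j$th term of the last sum is at most $6\nu(1-a_j)$. This is clear if $\lambda=0$. Otherwise it follows, with $z=\varphi|\theta_j|/\lambda$, from
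$$6-(1+2z-z^2)(1+z^2)=(z^2-z-1)^2+(z-2)^2\ge0 .$$
Dividing (4.5) by $t$ and adding (4.4) gives
$$(1-\mathscr R)m\le1+L(s_0-|T|)+\sum_{j\in T}\big[La_j+6\mathscr R(1-a_j)\big].$$
This proves (b). ∎

## 5. Proof of Theorems 2 and 3

The upper bound in Theorem 2(a) is Theorem 1(b) with $m=\hat s$. Steps 1 and 2 construct a noiseless run with nearly $L$ selections per true covariate. Steps 3–5 attach a cascade to it. Step 6 proves Theorem 2(b), and Steps 7 and 8 prove Theorem 3.

Designs are described in Euclidean space, which embeds isometrically in the centered vectors of $\mathbb R^n$ once $n$ exceeds its dimension. Gains are unaffected by rescaling columns.

### Step 1

Fix $\varphi_1\in(\varphi,1)$ and $1<L_1<L(\varphi_1)$. Choose $\kappa\in(1,1/\varphi_1)$ and integers $b>b_0\ge1$ with
$$L_1<b/b_0<L(1/\kappa)=1+\big(\sqrt\kappa+\sqrt{\kappa-1}\big)^2 .$$
Choose $\eta\in(0,1)$ with $b_0/b+\eta<1/L_1$ and $(1-\eta)^2>\kappa\varphi_1(1+\eta)^2$. Put $\gamma=\sqrt{b/b_0-1}$, and define $\Lambda>0$ by
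$$\gamma(1+1/\Lambda)=\sqrt\kappa+\sqrt{\kappa-1}.$$
In $\mathbb R^b$, let $u=\mathbf 1/\sqrt b$. Define $v$ by requiring $u+\gamma v$ to equal $\sqrt b/b_0$ on the first $b_0$ coordinates and zero elsewhere. Then $u$ and $v$ are orthonormal.

Let $H\ge1$ be a constant to be chosen, and let the integer $J$ tend to infinity. Put $\Delta=H/J$ and $p_1=bJ$. Let $V$ be the $J\times J$ matrix with $\Delta$ strictly above the diagonal and zero elsewhere. Define
$$F=\sqrt{\kappa-1}\,I+\sqrt\kappa\,V,\qquad R=I+V\otimes uu'+\Lambda V\otimes vv'-\Lambda VF\otimes vu' .$$
The matrix $R$ has $J$ blocks of $b$ rows and is upper triangular with unit diagonal. It acts by
$$R(f\otimes u+g\otimes v)=(f+Vf)\otimes u+\bar g\otimes v,\qquad \bar g=g+\Lambda V(g-Ff),$$
and as the identity on the orthogonal complement of such vectors.

To bound its smallest singular value, temporarily replace $V$ by $V+\Delta I/2$. This changes $R$ by $o(1)$ in operator norm and gives $V+V'=\Delta\mathbf 1\mathbf 1'\succeq0$. Then $(\bar g-g)'(g-Ff)\ge0$, so
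$$\|g\|_2^2\le g'(\bar g+Ff)-\bar g'Ff\le\tfrac12\big(\|g\|_2^2+\|\bar g\|_2^2+\|Ff\|_2^2\big).$$
Also,
$$\kappa\|f+Vf\|_2^2-\|f\|_2^2-\|Ff\|_2^2=2\big(\kappa-\sqrt{\kappa(\kappa-1)}\big)f'Vf\ge0 .$$
Hence $\|f\|_2^2+\|g\|_2^2\le\kappa\|f+Vf\|_2^2+\|\bar g\|_2^2$. The smallest singular value of the original $R$ is therefore at least $\kappa^{-1/2}-o(1)$.

Let $Z$ be the shift $(Z\xi)_l=\xi_{l+1}$, with last coordinate zero, and set $X_0=(I-\eta Z)R$. This matrix is again upper triangular with unit diagonal. The off-diagonal entries of $R$ are $O(\Delta H)$, so the columns of $X_0$ have norms between $1$ and $1+\eta+o(1)$. After normalization and for large $J$, its Gram matrix has eigenvalues at least $\varphi_1$ and bounded above uniformly in $J$.

### Step 2

This step computes the path on $X_0$, before normalization. Until $H$ is fixed, implied constants do not depend on $H$ or $J$. Take $J$ so large that $\Delta e^H\le1$.

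Let $d_i=(1+\Delta)^{J-i}$, so that $Vd=d-\mathbf 1$. Write $D_l=d_i$ when index $l$ lies in block $i$. Consecutive $D_l$ differ by at most one. Put
$$\theta=\tfrac12\sqrt b\;d\otimes(u+\gamma v),$$
which has $b_0J$ nonzero entries. The definition of $\Lambda$ gives $\Lambda(\gamma d-Fd)=-\gamma d+\Lambda\sqrt\kappa\,\mathbf 1$. Therefore
$$R\theta=\tfrac12\sqrt b\,\big[(2d-\mathbf 1)\otimes u+(\gamma\mathbf 1+\Lambda\sqrt\kappa\,V\mathbf 1)\otimes v\big].$$
So $(R\theta)_l=D_l+O(H)$, and the outcome $y=X_0\theta$ satisfies $y_l=(1-\eta)D_l+O(H)$.

If $\xi_l=D_l+O(H)$ uniformly in $l$, then for all $k\le j$,
$$\sum_{l=k}^jR_{lj}\xi_l=D_k+O(H^3).\tag{5.1}$$
Indeed, the columns of $R$ have $\ell_1$ norm $O(H^2)$, so $\xi$ may be replaced by $D$. The diagonal entry contributes $D_j$, and the off-diagonal entries in the block of $k$ contribute $O(H)$. Since $\mathbf 1'v=0$, each block $i$ strictly between those of $k$ and $j$ contributes $\Delta d_i=d_{i-1}-d_i$. These terms telescope to give (5.1).

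At the model $\{1,\dots,k-1\}$, the residual is $y$ with its first $k-1$ coordinates set to zero. Covariate $k$ has root gain $|y_k|=(1-\eta)D_k+O(H)$. Any $j>k$ has partial variance at least one, and by (5.1) its score is
$$\sum_{l=k}^jR_{lj}y_l-\eta\sum_{l=k+1}^jR_{lj}y_{l-1}=(1-\eta)^2D_k+O(H^3).$$
Let $N=\lceil(1-\eta)p_1\rceil$. For $k\le N$, $D_k\ge e^{\eta H}-o(1)$. Fix $H$ so large that, for large $J$ and all $k\le N$, the root gain of $k$ exceeds every other root gain by at least one.

Now normalize $X_0$ and rescale $\theta$ accordingly. Forward regression begins by selecting $1,\dots,N$, with this margin. Scores along the way are $O(1)$, and $\|y\|^2=O(p_1)$. The set $\operatorname{supp}\theta\cup\{N+1,\dots,p_1\}$ has at most $p_1/L_1$ elements.

### Step 3

Take $t=1$ and suppose $0<\rho<\sqrt\varphi$. Put $\chi=\min\{1,\varphi/\rho\}>\sqrt\varphi$, and assume $\varphi_1<\chi^2$. Choose constants $\rho_1\in(0,\rho)$, $a>1$ and $\Gamma>0$. Put
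$$\mu=\frac{\chi a}{\rho_1}-1>0,\qquad p_2=\left\lfloor\frac{\chi^2/\varphi_1-1}{(1+\Gamma^{-2})\mu^2}\,p_1\right\rfloor .$$
Let $z,e_1,\dots,e_{p_2}$ be orthonormal and orthogonal to $X_0$. Choose $\alpha>\beta\ge0$ with $\alpha^2+\beta^2=1$ and $\alpha-\beta=\chi$. Let $W$ have columns $w_1=e_1$ and $w_l=\alpha e_l-\beta e_{l-1}$ for $l\ge2$. Its singular values are at least $\chi$.

For signs $\varsigma\in\{-1,1\}^{p_1}$ to be chosen, the design is $X=[X_1,X_2]$, where
$$X_1=X_0+\Gamma p_1^{-1/2}z\varsigma',\qquad X_2=W-\mu p_1^{-1}X_1\varsigma\mathbf 1' .$$
All columns have norm $1+o(1)$.

For coefficients $(h_1,h_2)$, put $\bar h=h_1-\mu p_1^{-1}(\mathbf 1'h_2)\varsigma$. Then
$$\|X_1h_1+X_2h_2\|^2\ge\varphi_1\|\bar h\|_2^2+\Gamma^2p_1^{-1}(\varsigma'\bar h)^2+\chi^2\|h_2\|_2^2,$$
$$\|h_1\|_2^2\le\|\bar h\|_2^2+\Gamma^2p_1^{-1}(\varsigma'\bar h)^2+(1+\Gamma^{-2})\mu^2(p_2/p_1)\|h_2\|_2^2 .$$
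By the choice of $p_2$, these imply $X'X\succeq\varphi_1I$.

Define the disturbance by
$$\varepsilon=\rho_1\Gamma^{-1}p_1^{1/2}z+\sum_la_le_l,\qquad a_l=a-a(1-\chi)(\beta/\alpha)^{l-1}.$$
Then $X_1'\varepsilon=\rho_1\varsigma$ and $W'\varepsilon=\chi a\mathbf 1$, so $X_2'\varepsilon=\rho_1\mathbf 1$. For large $J$, the normalized design thus has $G\succeq\varphi I$ and $\lambda\le\rho$. There is also an $l_0$, independent of $J$, with $a_l>1$ for all $l>l_0$.

### Step 4

This step chooses $\varsigma$ so that, on the design $X$ with outcome $X_1\theta$, the first $N$ selections are still $1,\dots,N$.

Let $S=\{1,\dots,k-1\}$ with $k\le N$. Write $Q^0$ and $Q^1$ for $Q_S$ under $X_0$ and $X_1$. Let $\xi$ be either $\theta$ or a coordinate vector. Define $\tilde\xi$ by $X_0\tilde\xi=Q^0X_0\xi$. This residual is orthogonal to $z$ and to the columns of $X_1$ in $S$. Hence
$$Q^1X_1\xi=X_0\tilde\xi+\Gamma p_1^{-1/2}(\varsigma'\tilde\xi)\,Q^1z,\tag{5.2}$$
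and $Q^1z$ is orthogonal to every such $X_0\tilde\xi$.

Consider the $O(p_1^2)$ vectors $\tilde\xi$ that arise as $k$ varies, together with the $N$ score vectors from Step 2. By Hoeffding's inequality and a union bound, some $\varsigma$ satisfies $|\varsigma'\zeta|\le3\sqrt{\log p_1}\,\|\zeta\|_2$ for every vector $\zeta$ in this list.

Now $\|\tilde\theta\|_2=O(\sqrt{p_1})$, while $\|\tilde\xi\|_2=O(1)$ for coordinate vectors. By (5.2), the scores and partial variances of the columns of $X_1$ differ from those in Step 2 by $o(1)$, uniformly. The score of a column of $X_2$ is $-\mu/p_1$ times the inner product of $\varsigma$ with the score vector of $X_1$, so it is $o(1)$. All unselected columns have partial variance at least $\varphi_1$. The margin in Step 2 therefore preserves the first $N$ selections, without ties.

### Step 5

Fix a large $J$. Let $\iota$ indicate columns $N+1,\dots,p_1$ of $X_1$ and the first $l_0$ columns of $X_2$. Extend $\theta$ by zeros, and put
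$$\theta_0=A^2\theta+A\iota,\qquad y=X\theta_0+\varepsilon .$$
Then $s_0\le p_1/L_1+l_0$.

For large $A$, the first $N$ selections are $1,\dots,N$ by continuity. Since $X$ has full column rank, every model that omits a true covariate has largest gain tending to infinity with $A$. So $\hat S$ contains all of $X_1$ and the first $l_0$ columns of $X_2$.

Suppose that $l>l_0$ is the first column of $X_2$ outside $\hat S$. Let $l+1,\dots,l^*$ be the maximal run of selected columns following it, with $l^*=l$ if the run is empty. The span of $\hat S$ contains $X_1$ and $e_1,\dots,e_{l-1}$. So the residual of column $l$ is a nonzero multiple of
$$q=\sum_{j=l}^{l^*}(\beta/\alpha)^{j-l}e_j,$$
which spans the orthogonal complement of $w_{l+1},\dots,w_{l^*}$ within the span of $e_l,\dots,e_{l^*}$. Its root gain is $\langle q,\varepsilon\rangle/\|q\|_2>\|q\|_1/\|q\|_2\ge1$. This contradicts the stopping rule. Hence $\hat s=p_1+p_2$.

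Let $J\to\infty$. Then let $\varphi_1\to\varphi$, $L_1\to L$, $\rho_1\to\rho$, $a\to1$ and $\Gamma\to\infty$. This gives
$$\mathscr C(\varphi,\rho)\ge L\left(1+\frac{\chi^2/\varphi-1}{(\chi/\rho-1)^2}\right)=(1-\delta^2)\frac L{1-\rho^2/\varphi}.$$
The equality is immediate when $\chi=\varphi/\rho$. When $\chi=1$, it follows from $\varphi(1-\rho)^2-(1-\varphi)(\varphi-\rho^2)=(\varphi-\rho)^2$.

For $\rho=0$, apply the beginning of this step to $X_0$ alone with $\varepsilon=0$. This gives $\hat s=p_1$, and so $\mathscr C(\varphi,0)\ge L$.

Finally,
$$\frac{\rho(\varphi-\rho)}{1-\rho}=2-\varphi-(1-\rho)-\frac{1-\varphi}{1-\rho}\le\big(1-\sqrt{1-\varphi}\big)^2=\frac{\varphi}{L-1},$$
so $\delta\le1/(L-1)$. This proves Theorem 2(a).

### Step 6

In the remaining steps, scale so that $\sigma^2/n=1$. Statements about the noise hold with probability $1-o(1)$.

Let $x_j=\sqrt\varphi\,u_j+\sqrt{1-\varphi}\,z$, with $z,u_1,\dots,u_p$ orthonormal. Then $G\succeq\varphi I$. The variables $U_j=\langle u_j,\varepsilon\rangle$ are i.i.d. standard normal, so $t=(2+o(1))(\varphi/\rho^2)\log p$. Take the true coefficients so large that $\hat S\supseteq S_0$.

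At $\hat S$, an unselected covariate has score $\sqrt\varphi\,U_j$ plus a term that does not depend on $j$. Comparing $x_j$ with the average of the selected columns bounds its partial variance by $\varphi(1+1/\hat s)$. So all unselected $U_j$ lie in one interval of half-length $r=\sqrt{t(1+1/\hat s)}$. It follows that $\hat S$ contains either every $j$ with $U_j>r$ or every $j$ with $U_j<-r$.

For fixed $c\in(0,1)$, each tail beyond $\pm\sqrt{2c\log p}$ holds $p^{1-c-o(1)}$ of the $U_j$. Using $\hat s\ge s_0$ first shows that $\hat s\to\infty$. Then $r^2=(1+o(1))t$, and Theorem 2(b) follows.

### Step 7

Let $N=\lceil Ls_0\rceil$. If $\hat s\ge k$, then
$$(k-N)\tau^2\le\ell(S_0)-\ell(S_0\cup\hat S_k).$$
This is trivial for $k\le N$ and follows from Theorem 1(a) for $k>N$. With a fixed set of size $k$ in place of $\hat S_k$, the right side is chi-squared with at most $k$ degrees of freedom. Its moment generating function at $(1-\tau^{-2})/2$ is at most $\tau^k$. A union bound over at most $(ep/k)^k$ sets gives
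$$2\log \mathrm P(\hat s\ge k)\le N\tau^2-k\big[\tau^2-2\log p+2\log(k/\tau)-3\big].$$

Fix $\eta>0$ and take $k=\lceil(1+\eta)N\tau^2/M\rceil$. Then $k/\tau\ge s_0\tau/M$, so the bracket is at least $M-2\log M-3$. Since $M\to\infty$, the right side tends to $-\infty$. This proves Theorem 3(a).

### Step 8

The assumption $M=o(\tau^2)$ implies $\tau^2\sim2\log p$ and $\log s_0=o(\tau^2)$. Put
$$B=\frac\tau2\sqrt{(1-\varphi)s_0},\qquad v=\frac{6M}{\tau B},\qquad k=\Big\lfloor\frac{B^2}{12M}\Big\rfloor .$$
Then $kv\tau\le B/2$, $kv^2=o(1)$ and $v^2=o(M/\tau^2)$.

Let the true covariates, together with further vectors $e$ and $u_j$ for $j\notin S_0$, be orthonormal. Give each true covariate the coefficient $\tau/2$. Define
$$z=\sqrt{(1-\varphi)/s_0}\sum_{l\in S_0}x_l+\sqrt\varphi\,e,\qquad x_j=u_j+vz\quad(j\notin S_0).$$
Every unit vector in the span of the true covariates has squared distance at least $\varphi$ from the line through $z$. So the normalized Gram matrix has eigenvalues at least $\min\{\varphi,(1+v^2)^{-1}\}$, which is $\varphi$ for large $p$.

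Let $U_j=\langle u_j,\varepsilon\rangle$. Gaussian tail bounds give $\max_j|U_j|\le\tau$, $\langle z,y\rangle=B+o(B)$, and $\langle x_l,y\rangle=\tau/2+o(\tau)$ uniformly over $l\in S_0$. The number of $j$ with $U_j>\tau-2M/\tau$ is binomial, with mean of order
$$p\tau^{-1}e^{-(\tau-2M/\tau)^2/2}=s_0e^{(3/2-o(1))M}.$$
Because $e^M\ge\tau^2$ and $k\le s_0\tau^2$, this number exceeds $k$.

Consider any set $S$ of at most $k$ false covariates. The normal equations give
$$\zeta:=\langle z,Q_Sy\rangle=\frac{\langle z,y\rangle-v\sum_{j\in S}U_j}{1+|S|v^2},\qquad\text{so}\qquad|\zeta-B|\le B/2+o(B).$$
A true covariate has score $\langle x_l,y\rangle-(\langle z,y\rangle-\zeta)\sqrt{(1-\varphi)/s_0}$, which is at most $(3/4+o(1))\tau$ in absolute value. Its partial variance is at least $1-kv^2$. So its gain is below $\tau^2$.

On the other hand, some false $j\notin S$ has score $U_j+v\zeta\ge\tau+(1-o(1))M/\tau$ and partial variance at most $1+v^2$. Its gain exceeds $\tau^2$. By induction, the algorithm makes at least $k+1$ selections and the first $k+1$ are false.

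Lastly, $\|X\hat\theta\|^2$ is the sum of the accepted gains and so exceeds $\hat st$, whereas $\|X\theta_0\|^2=s_0t/4=o(\hat st)$. This proves Theorem 3(b). ∎

## 6. Conclusion

Residualization lets the selections of forward regression generate further selections. When the threshold is tied to the largest noise score, this feedback is controlled above the multiple $\varphi^{-1/2}$ and can be unbounded below it. For $\varphi\le5/9$, the worst-case model size is the product of a signal factor and a cascade factor, exactly for multiples up to $\varphi^{-1}$ and to within 4% beyond. Closing that gap, and finding the exact constant near criticality when $\varphi>5/9$, remain open.
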